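# Pallet and Truckload Costs in General Production/Distribution Networks: Power-of-Two Policies within 1.637 of Optimal, and a Golden-Ratio Barrier for Shared Vehicles

Claude

*Autonomous unpublished manuscript*

We study replenishment in an arbitrary acyclic production/distribution network with constant demand rates, instantaneous deliveries, no backlogging and nonnegative echelon holding costs. Each order incurs a monotone submodular joint setup cost and a charge for every pallet or truck it uses. Sizes are arbitrary, and products may share a vehicle.

With a variable base period, we find a power-of-two policy whose cost is at most 1.637 times the minimum over all feasible policies. The running time is polynomial in the size of the network, however many routes it has. The factor is 1.650 when less-than-truckload rates and incremental discounts are added. For arbitrary nondecreasing subadditive tariffs it is 1.983; here the algorithm needs a piecewise linear envelope of each tariff.

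When vehicles may be shared, it is NP-hard to approximate the minimum cost within any factor below the golden ratio 1.618…. The approximation threshold of the truckload model is thus determined to within 1.2%.

(*Production/Distribution Networks; Truckload Costs; Power-of-two Policies; Hardness of Approximation*)

The classical guarantees for multistage lot sizing assume that an order costs a fixed amount plus a linear term. Maxwell and Muckstadt (1985) introduced the general network model under this assumption. Roundy (1986) proved that some power-of-two policy is 98% effective, and Federgruen, Queyranne and Zheng (1992) extended this to submodular joint setup costs. Material, however, moves in containers of limited size, so a larger order requires more of them.

Federgruen and Zheng (1993) brought such step costs into the network model through their *palletized reorders*. They replace a pallet cost by a fixed cost and a bound on the reorder interval. Their reduction has three restrictions:

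- pallet sizes, measured in time supplies, are power-of-two multiples of a common period;
- these sizes do not increase downstream;
- only nested power-of-two policies are compared.

For other sizes they refer to branch-and-bound. The restrictions matter because a nonnested policy orders varying quantities of the same product, so its reorder interval no longer determines its pallet count.

We remove all three restrictions. An order vector $Q$ costs

$$K(Q)=f(\{i:Q_i>0\})+\sum_l G_l(w_l\cdot Q). \tag{1}$$

Here $f$ is nondecreasing and submodular, with $f(\varnothing)=0$. The vector $w_l\ge0$ converts the order into a load, and the *tariff* $G_l$, with $G_l(0)=0$, prices that load. We consider four types of tariff.

(i) *Pallets and Truckloads.* $G(q)=k\lceil q\rceil$. If $w_l$ has one positive entry, this is a product-specific pallet cost. Otherwise the vehicle is shared.

(ii) *Truckloads with a Less-than-truckload Rate.* The remainder of a load may be sent at a rate $\delta\ge k$, so $G(q)=k\lfloor q\rfloor+\min\{k,\delta(q-\lfloor q\rfloor)\}$.

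(iii) *Incremental Discounts.* $G$ is nondecreasing, concave and piecewise linear, possibly with a jump at zero.

(iv) *General Tariffs.* $G$ is nondecreasing and subadditive. An example is the least cost of carrying a load with a fleet of mixed sizes.

We prove that power-of-two policies come within the following factors $\rho$ of the minimum cost over all policies.

| Class | Tariffs allowed besides $f$ | Variable base period | Fixed base period |
|---|---|---|---|
| A | (i) | 1.637 | 1.674 |
| B | (i), (ii), (iii) | 1.650 | 1.680 |
| C | (iv) | 1.983 | 2.026 |
| D | (iii) | 1.233 | 1.254 |

With a fixed base period, power-of-two limits on order frequencies may be imposed as well. The policies are computed in polynomial time, provided in class C that envelopes (§1.3) are supplied.

We also prove that no factor below $\varphi=(1+\sqrt5)/2$ is achievable in polynomial time for class A, unless P = NP. In classes A and B with a variable base period, therefore, no efficiently computed and evaluated policy, however irregular, can improve on our worst-case guarantee by more than 2%. The hardness proof uses shared vehicles. We do not determine the best factor for product-specific pallets alone, or for classes C and D.

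The earlier work we know on quantity-dependent costs concerns special topologies. Under constant demand, Anily and Federgruen (1991) treat a capacitated two-stage system, and Rieksts and Ventura (2010) treat two-stage systems with truckload and less-than-truckload rates. Rieksts et al. (2007) obtain 98% effectiveness for serial systems with a discount at the top stage. Under time-varying demand, Chan et al. (2002) and Hu et al. (2020) study one-warehouse systems with freight tariffs. Bosman and Olver (2020) and Levi et al. (2026) treat joint costs that depend only on the set of items ordered. Cohen-Hillel and Yedidsion (2018) prove that periodic joint replenishment is strongly NP-hard.

Several of our tools are borrowed. Replacing $\lceil q\rceil$ by $1+q$, and splitting a concave function into rent-or-buy terms, are standard in network design (Salman et al. 2000, Goel and Estrin 2005). Accounting by routes is due to Roundy (1986), and randomized rounding of intervals to Teo and Bertsimas (2001). The reduction uses the coloring game of Feige et al. (2002) and a sampling device like that of Kleinberg and Tardos (2002).

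The new elements are a convex relaxation that allows a route to use a cheap shipping option for only part of its demand, a matching rounding rule, and the hard instances. We solve the relaxation without listing routes, whereas the running times of Federgruen and Zheng (1993) are linear in their possibly exponential number.

Section 1 gives the model. Section 2 develops the lower bound and a two-stage algorithm, and §3 proves the hardness result. In §4 we return to product-specific pallets and give a small example.

## 1. The Model

### 1.1. Policies and Costs

The products $1,\dots,N$ are the nodes of an acyclic network. An arc $(i,j)$ means that a unit of $j$ consumes $\lambda_{ij}>0$ units of $i$. Product $i$ has external demand rate $d_i'\ge0$ and total demand rate

$$d_i=d_i'+\sum_j\lambda_{ij}d_j>0.$$

Its echelon holding cost rate is $h_i\ge0$, with $h_i>0$ if $i$ has no predecessor. We assume that $K$ is not identically zero. For algorithmic statements, the data are rational and $f$ can be evaluated in polynomial time.

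A *policy* places orders $Q^n\in\mathbb R_+^N$ at epochs $0\le t_1<t_2<\cdots$, finitely many in any bounded interval. The system starts empty. Write $X_i(t)=\sum_{t_n\le t}Q_i^n$, and let $\nu_i(\tau)$ count the positive orders for $i$ in $[0,\tau)$. The policy is *feasible* if, for all $i$ and $t\ge0$,

$$X_i(t)\ge d_i't+\sum_j\lambda_{ij}X_j(t),\qquad \limsup_{\tau\to\infty}a_i\nu_i(\tau)/\tau\le1. \tag{2}$$

The numbers $a_i$ are optional frequency limits. When the base period $T_L$ is fixed, each $a_i$ is zero or a power-of-two multiple of $T_L$. When it is variable, all $a_i$ are zero.

The holding cost and total cost over $[0,\tau)$ are

$$H(\tau)=\int_0^\tau\sum_i h_i\,(X_i(t)-d_it)\,dt,\qquad C(\tau)=H(\tau)+\sum_{t_n<\tau}K(Q^n).$$

The cost of a policy is $\limsup_\tau C(\tau)/\tau$. Let $C^*$ be its infimum over all feasible policies.

### 1.2. Power-of-two Policies

A *route* $r=(i_1,\dots,i_m)$, $m\ge1$, is a directed path with $d'_{i_m}>0$. Put

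$$i(r)=i_1,\qquad r^-=(i_2,\dots,i_m),\qquad d_r=\lambda_{i_1i_2}\cdots\lambda_{i_{m-1}i_m}d'_{i_m},\qquad H_r=\tfrac12h_{i(r)}d_r.$$

If $R_i$ is the set of routes starting at $i$, then $\sum_{r\in R_i}d_r=d_i$.

A positive vector $(T_r)$ is *monotone* if $T_r\ge T_{r^-}$ whenever $r^-$ is nonempty. It has *product form* if $T_r=\max_{i\in r}T_i$ for some positive numbers $T_i\ge a_i$.

A *power-of-two policy* is a product-form vector with every $T_i$ in $\{2^mT_L:m\in\mathbb Z\}$. For each route $r$, it orders $d_rT_r$ units of $i(r)$ at times $0,T_r,2T_r,\dots$.

LEMMA 1. *A power-of-two policy is feasible, and its cost is*

$$\sum_rH_rT_r+\int_0^\infty K(Q(u))\,du,\qquad\text{where}\quad Q_i(u)=\sum_{r\in R_i:\,T_r\le1/u}d_rT_r. \tag{3}$$

*The distinct vectors $Q(u)$ can be computed in polynomial time.*

PROOF. We have $X_i=\sum_{r\in R_i}d_rx_r$, where $x_r(t)=T_r(\lfloor t/T_r\rfloor+1)$. Clearly $x_r(t)\ge t$, and $x_r\ge x_{r^-}$ because $T_{r^-}$ divides $T_r$. Also, product $i$ is ordered only at multiples of $T_i\ge a_i$. Hence (2) holds.

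The time average of $x_r(t)-t$ is $T_r/2$, which gives the first term of (3). Let $\tau_1<\dots<\tau_m$ be the distinct intervals, and put $\tau_{m+1}=\infty$. Multiples of $\tau_j$ that are not multiples of $\tau_{j+1}$ occur at rate $1/\tau_j-1/\tau_{j+1}$. At these times the order is $Q(u)$, for any $u\in(1/\tau_{j+1},1/\tau_j]$. This gives the second term.

Finally, let $D_i(s)=\sum_{r\in R_i:\,T_r\le s}d_r$. It equals zero if $T_i>s$, and $d_i'+\sum_j\lambda_{ij}D_j(s)$ otherwise. Its values at $\tau_1,\dots,\tau_m$ determine $Q(u)$. □

### 1.3. A Preliminary Reduction

We use the convention $0\cdot\infty=0$. To each tariff we assign a nondecreasing, concave, piecewise linear function $\hat G\ge G$ with $\hat G(0)=0$, called its *envelope*.

For type (iii), take $\hat G=G$. For type (ii), take

$$\hat G(q)=kq+\min\{k,(\delta-k)q\}.$$

Type (i) is the case $\delta=\infty$. For type (iv), an envelope is any such function that also satisfies

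$$\hat G(x)\le G(q)(1+x/q)\qquad(x,q>0). \tag{4}$$

For example, a fleet with vehicle capacities $B_m$ and costs $k_m$ has the envelope $\min_m k_m(1+x/B_m)$ for $x>0$. To verify (4), choose the type with least $k_m/B_m$ among those used to carry $q$.

DEFINITION 1. A *menu* is a function

$$M(Q)=\min_{S\subseteq E}\Big\{F(S)+\sum_{e\notin S}\delta_e\cdot Q\Big\}.$$

Here $E$ is a finite set of *options*, $F$ is nondecreasing and submodular with $F(\varnothing)=0$, and $\delta_e\in[0,\infty]^N$.

Thus one pays $F(S)$ to waive the unit charges of the options in $S$. Sums of menus are menus. The setup cost $f$ is a menu with one option per product, which waives an infinite charge on that product. An envelope can be written as $c_0q+\sum_j\min\{k_j,\delta_jq\}$, with one term for each breakpoint and one for a jump at zero. Replacing every tariff in (1) by its envelope therefore gives

$$K(Q)\le\hat K(Q)=c\cdot Q+M(Q),$$

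where $c\ge0$ and $M$ is a menu of polynomial size.

Given $\rho$, set $\alpha=\rho$ and choose $(\beta,\gamma)$ by class:

$$\text{A: }(\rho-1,\ 2),\qquad \text{B: }(\rho-1,\ \rho),\qquad \text{C: }(\rho-1.262,\ 1.262),\qquad \text{D: }(\rho,\ \rho).$$

LEMMA 2. *If $\rho>1$ and $\beta>0$, then for all $Q\ge0$,*

$$c\cdot Q+\beta M(\gamma Q/\beta)\le\rho K(Q). \tag{5}$$

PROOF. We compare term by term. The setup cost is multiplied by $\beta\le\rho$. A tariff with load $q>0$ contributes

$$\tilde G(q)=c_0q+\sum_j\min\{\beta k_j,\gamma\delta_jq\}$$

to the left side.

For type (iii) in class B or D, $\tilde G\le\max\{1,\beta,\gamma\}G=\rho G$.

For types (i) and (ii), $\tilde G(q)=kq+\min\{\beta k,\gamma(\delta-k)q\}$ and $G(q)\ge kq$. If $G(q)\ge k$, then $\tilde G(q)\le(1+\beta)G(q)=\rho G(q)$. Otherwise $G(q)=\delta q$, which occurs only in class B. Then $\tilde G(q)\le\gamma\delta q=\rho G(q)$.

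In class C, (4) gives $\tilde G(q)\le\beta\hat G(\gamma q/\beta)\le(\beta+\gamma)G(q)=\rho G(q)$. □

## 2. A Two-stage Procedure Based on a Lower Bound Theorem

For $y\in\mathbb R_+^E$, let $\hat F(y)=\int_0^\infty F(\{e:y_e\ge u\})\,du$ be the Lovász extension of $F$. It is convex, positively homogeneous and nondecreasing. It agrees with $F$ on indicator vectors, and it is linear on each cone of vectors whose coordinates are in a given order (Lovász 1983).

Define

$$Z(y,T)=\alpha\sum_rH_rT_r+\beta\hat F(y)+\gamma\sum_r\sum_e d_r\,\delta_{e,i(r)}\big(1-\sqrt{y_eT_r}\big)^+ .$$

Our relaxation is

$$\text{(RX)}\qquad Z^*=\inf\{Z(y,T):\ y\ge0,\ T\text{ monotone},\ T_r\ge a_{i(r)}\text{ for all }r\}.$$

It is a convex program, because $\sqrt{yT}$ is jointly concave. The variable $y_e$ represents the frequency with which option $e$ is bought. The square root bounds the share of a route's demand that can be ordered on those occasions.

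THEOREM 1 (LOWER BOUND). *Fix a feasible policy and $\tau>0$. There are $y\ge0$ and a monotone $T$, with $T_r\ge\tau/\nu_{i(r)}(\tau)$ and $\tau\sum_rH_rT_r\le H(\tau)$, such that*

$$\tau\,(c\cdot d+Z(y,T))\le\alpha H(\tau)+\sum_{t_n<\tau}\big[c\cdot Q^n+\beta M(\gamma Q^n/\beta)\big]. \tag{6}$$

*Consequently $c\cdot d+Z^*\le\rho C^*$.*

PROOF. Consider only times in $[0,\tau)$. We first construct numbers $z_{rn}\ge0$ such that

$$\sum_nz_{rn}=\tau,\qquad\sum_{r\in R_i}d_rz_{rn}\le Q_i^n,\qquad x_r(t):=\sum_{t_n\le t}z_{rn}\ge x_{r^-}(t), \tag{7}$$

where $x_\varnothing(t)=t$.

Suppose this has been done for the routes starting at successors of $i$. Let each $r\in R_i$ withdraw $d_rx_{r^-}(t)$ units of $i$ by time $t$, and hence $d_r\tau$ units in all. By (7) for the successors, total withdrawals by time $t$ are at most

$$d_i't+\sum_j\lambda_{ij}X_j(t)\le X_i(t).$$

First-in first-out service therefore matches each withdrawn unit with a unit ordered no later. Let $d_rz_{rn}$ be the part of order $n$ matched with route $r$. This gives (7) for $i$.

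Now put

$$T_r=\frac2\tau\int_0^\tau(x_r(t)-t)\,dt.$$

By (7), $T$ is monotone and $\tau\sum_rH_rT_r\le H(\tau)$.

Fix $r$ and $n$, and let $s=\sum_{m<n}z_{rm}$. The values of $x_r$ are partial sums of the $z_{rm}$, and $x_r(t)\ge t$. Thus $x_r(t)\ge s+z_{rn}$ for $s<t<s+z_{rn}$. Integrating over these disjoint intervals yields

$$\sum_nz_{rn}^2\le\tau T_r. \tag{8}$$

At most $\nu_{i(r)}(\tau)$ terms are nonzero, so Cauchy–Schwarz gives $T_r\ge\tau/\nu_{i(r)}(\tau)$.

Choose sets $S_n$ such that

$$\beta M(\gamma Q^n/\beta)=\beta F(S_n)+\gamma\sum_{e\notin S_n}\delta_e\cdot Q^n,$$

and let $y_e=|\{n:e\in S_n\}|/\tau$. Convexity and homogeneity give $\tau\hat F(y)\le\sum_nF(S_n)$. By (8) and Cauchy–Schwarz, $\sum_{n:e\in S_n}z_{rn}\le\tau\sqrt{y_eT_r}$. Therefore

$$\sum_{n:e\notin S_n}Q_i^n\ \ge\ \sum_{r\in R_i}d_r\sum_{n:e\notin S_n}z_{rn}\ \ge\ \tau\sum_{r\in R_i}d_r\big(1-\sqrt{y_eT_r}\big)^+ .$$

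Multiply by $\gamma\delta_{ei}$ and sum over $e$ and $i$. Together with $\sum_nQ^n\ge\tau d$, these estimates prove (6).

By Lemma 2, the right side of (6) is at most $\rho C(\tau)$. By (2), multiplying $T$ by a factor $1+o(1)$ makes it feasible for (RX) as $\tau\to\infty$. This increases $Z$ by at most the same factor, which proves the last assertion. □

Although (RX) has a variable for each route, the next two lemmas show that routes need never be listed. They are proved in the Appendix.

LEMMA 3. *If $(y,T)$ is feasible for* (RX) *with finite value, then some product-form vector $\bar T$ satisfies $Z(y,\bar T)\le Z(y,T)$.*

LEMMA 4. *For fixed $\epsilon>0$, one can compute in polynomial time a vector $y$ and a product-form vector $T$ such that*

$$c\cdot d+Z(y,T)\le(1+\epsilon)^2(c\cdot d+Z^*).$$

### The Second Stage: Stretching and Rounding

A route ordered at equal intervals $T_r$ can use option $e$ for a share $y_eT_r$ of its demand, while (RX) credits it with $\sqrt{y_eT_r}$. We make up the difference by lengthening all intervals and raising all option frequencies by one random factor.

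Put $p_0=2-\sqrt2$ and $p_j=(3-2\sqrt2)2^{-j/2}$ for $j\ge1$. Summing geometric series gives, for $m\ge1$,

$$\sum_{j<m}p_j=1-(2-\sqrt2)2^{-m/2},\qquad\sum_{j<m}2^jp_j=(\sqrt2-1)2^{m/2}.$$

For $\gamma>1$, define an integer random variable $J\ge0$ by

$$\Pr(J\le m)=\min\Big\{1,\ \gamma\sum_{j\le m}p_j\Big\}.$$

Then $\Pr(J=j)\le\gamma p_j$, so the two identities imply

$$\mathbb E\,(1-2^{J-m})^+\le\gamma\,(1-2^{-m/2})\qquad(m=0,1,2,\dots). \tag{9}$$

Let $\mu=\mathbb E\,2^{J/2}$. Put $\kappa=1/(\sqrt2\ln2)$ for a variable base period and $\kappa=2/(\mathrm e\ln2)$ for a fixed one.

THEOREM 2. *Suppose $\gamma>1$, $\alpha\ge\beta$ and $\alpha\beta\ge(\kappa\mu)^2$. For any $y\ge0$ and product-form $T$, some power-of-two policy costs at most $c\cdot d+Z(y,T)$ under $\hat K$.*

PROOF. Define the nondecreasing random map

$$[x]=2^{\theta+\lfloor\log_2x-\theta+\xi\rfloor}.$$

For a variable base period, let $\theta$ be uniform on $[0,1)$ and $\xi=1/2$. For a fixed one, normalize $T_L=1$, and let $\theta=0$ and $\xi$ be uniform on $[0,1)$. In both cases

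$$\mathbb E\,[x]\le\kappa x,\qquad\mathbb E\,(1/[x])\le\kappa/x. \tag{10}$$

Indeed, in the first case $\log_2([x]/x)$ is uniform on $(-\frac12,\frac12]$. In the second, let $v$ be the fractional part of $\log_2x$. The expectations of $[x]/x$ and $x/[x]$ are then $(1+v)2^{-v}$ and $(2-v)2^{v-1}$. Each has maximum $2/(\mathrm e\ln2)$.

Draw $J$ independently, and put $g=2^{J/2}$ and $s=\alpha/(\kappa\mu)\ge1$. Set

$$T_i'=[sgT_i],\qquad y_e'=1/[s/(gy_e)],$$

with $y_e'=0$ if $y_e=0$. Then $T_r'=[sgT_r]$. Since $sg\ge1$, we also have $T_i'\ge a_i$, so $T'$ is a power-of-two policy.

Apply (3) to $\hat K$, and bound $M(Q(u))$ by choosing $S=\{e:y_e'\ge u\}$. Route $r$ then pays $\delta_{e,i(r)}d_rT_r'$ exactly for $y_e'<u\le1/T_r'$. The cost of $T'$ is thus at most

$$c\cdot d+\sum_rH_rT_r'+\hat F(y')+\sum_r\sum_ed_r\,\delta_{e,i(r)}(1-y_e'T_r')^+. \tag{11}$$

By (10), $\mathbb ET_r'\le\alpha T_r$ and $\mathbb Ey_e'\le\kappa\mu y_e/s\le\beta y_e$. The coordinates of $y'$ are always ordered like those of $y$. Hence $\mathbb E\hat F(y')=\hat F(\mathbb Ey')\le\beta\hat F(y)$.

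It remains to prove

$$\mathbb E\,(1-y_e'T_r')^+\le\gamma\big(1-\sqrt{y_eT_r}\big)^+. \tag{12}$$

This is clear if $y_e=0$. Otherwise let $z=\log_2(y_eT_r)$. Then $y_e'T_r'=2^{J+D}$, where

$$D=\lfloor V+z\rfloor-\lfloor V\rfloor,\qquad V=\log_2(s/(gy_e))-\theta+\xi.$$

Given $J$, the variable $V$ is uniform modulo one. So $D$ is independent of $J$, takes values in $\{\lfloor z\rfloor,\lceil z\rceil\}$, and has mean $z$.

If $z\ge0$, both sides of (12) vanish. If $z<0$, then $D\le0$. By (9) and Jensen's inequality, the left side of (12) is at most

$$\gamma\,\mathbb E(1-2^{D/2})\le\gamma(1-2^{z/2}).$$

This proves (12). The expectation of (11) is therefore at most $c\cdot d+Z(y,T)$. □

### Algorithm STRETCH

Fix a small rational $\epsilon\in(0,1/3]$.

*Step 0.* Form $c$ and $M$ from the envelopes.

*Step 1.* Compute $y$ and $T_1,\dots,T_N$ as in Lemma 4.

*Step 2.* For every product $k$ and trial value $B\in[T_k/2,\,16T_k]$, form the candidate

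$$T_i'=B\,2^{\lfloor\log_2(T_i/T_k)\rfloor}\qquad(i=1,\dots,N).$$

With a fixed base period, the trial values are the power-of-two multiples of $T_L$. Otherwise they are the numbers $(1+\epsilon)^mT_k/2$, $m=0,1,\dots$.

*Step 3.* Among the candidates with $T_i'\ge a_i$ for all $i$, return the cheapest under $\hat K$.

THEOREM 3. *Let $\rho$ be the factor tabulated in the introduction.*

(a) *In classes A, B and D, and in class C when envelopes are supplied, a power-of-two policy of cost at most $\rho C^*$ can be computed in polynomial time.*

(b) *For arbitrary nondecreasing subadditive tariffs, the infimum of the costs of power-of-two policies is at most $\rho C^*$, with the factor of class C.*

PROOF. The following values verify the condition of Theorem 2. The values of $\mu$ and $(\kappa\mu)^2$ are rounded up, and those of $\alpha\beta$ down.

| Class, base period | $\rho$ | $\mu$ | $(\kappa\mu)^2$ | $\alpha\beta$ |
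|---|---|---|---|---|
| A, variable | 1.637 | 1 | 1.0407 | 1.0427 |
| A, fixed | 1.674 | 1 | 1.1268 | 1.1282 |
| B, variable | 1.650 | 1.0139 | 1.0699 | 1.0725 |
| B, fixed | 1.680 | 1.0066 | 1.1417 | 1.1424 |
| C, variable | 1.983 | 1.1711 | 1.4273 | 1.4297 |
| C, fixed | 2.026 | 1.1711 | 1.5453 | 1.5478 |
| D, variable | 1.233 | 1.20863 | 1.52022 | 1.52028 |
| D, fixed | 1.254 | 1.1811 | 1.5718 | 1.5725 |

In every row $J\le3$ and $s<2$. All inequalities are strict, so by continuity we may use the parameters of a slightly smaller rational factor $\rho'<\rho$.

(a) Each outcome in Theorem 2 has the form $T_i'=2^{\theta+\lfloor\log_2T_i+v\rfloor}$, with $v$ common to all products. Choose $k$ to minimize the fractional part of $\log_2T_k+v$. Then

$$T_i'=T_k'\,2^{\lfloor\log_2(T_i/T_k)\rfloor},\qquad T_k/2\le T_k'\le12T_k.$$

With a fixed base period, this outcome is a candidate in Step 2. With a variable one, it becomes a candidate after multiplication by some factor in $[1,1+\epsilon]$. That multiplication does not increase the order cost rate, since $\hat K(\ell Q)\le\ell\hat K(Q)$ for $\ell\ge1$. It increases the holding cost by a factor of at most $1+\epsilon$.

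Since $K\le\hat K$, Theorems 1 and 2 and Lemma 4 bound the cost of the output by

$$(1+\epsilon)^3(c\cdot d+Z^*)\le(1+\epsilon)^3\rho'C^*.$$

This is at most $\rho C^*$ for a small constant $\epsilon$. There are $O(N)$ candidates, and Lemma 1 evaluates each in polynomial time.

(b) Fix a feasible policy and a horizon $\tau$. For each tariff, let $\mathcal Q$ consist of $1$ and the finitely many positive loads used before $\tau$. Define

$$\hat G(x)=\min_{q\in\mathcal Q}G(q)(1+x/q)\qquad(x>0).$$

Subadditivity and monotonicity give $G(x)\le\lceil x/q\rceil G(q)$, so $\hat G\ge G$. Inequality (4) holds for $q\in\mathcal Q$. Hence (5) holds for every order placed before $\tau$.

Now (6), Lemma 3 and Theorem 2 give a power-of-two policy of cost at most $(1+o(1))\rho\,C(\tau)/\tau$. Let $\tau\to\infty$ and take the infimum over policies. □

## 3. A Golden-Ratio Barrier

Algorithm STRETCH allows for a nearly empty truck with every order. A better schedule might fill those trucks with slow-moving products. We show that it is NP-hard to tell whether this can be done for almost all trucks or for almost none.

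A *label cover instance* consists of a bipartite graph on $U\cup V$, finite label sets $\Sigma_u$ and $\Sigma_v$, and a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for each edge. A labeling *satisfies* the edge $uv$ if $\pi_{uv}$ takes the label of $u$ to that of $v$. We use the following known result.

LEMMA 5 (Feige et al. 2002, Raz 1998). *For each $\sigma>0$ there is an integer $P$ such that it is NP-hard to distinguish the following cases. The graph is regular on each side, and $|\Sigma_u|=P$ and $|\Sigma_v|\le P$ for all $u\in U$, $v\in V$.*

(Yes) *There are $P$ labelings, each satisfying every edge, that together use each label of each $u\in U$ exactly once.*

(No) *No labeling satisfies more than a fraction $\sigma$ of the edges.*

We recall where the partition property comes from. Feige et al. show that, for some $\psi<1$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring properly colors at most a fraction $\psi$ of the edges. Let $U$ be the edges, labeled by their six proper colorings, and let $V$ be the vertices, labeled by colors.

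By Raz's parallel repetition theorem, the $m$-fold product of this instance satisfies (No) in the second case, for a large constant $m$. In the first case, permuting the colors separately in each coordinate gives the $P=6^m$ labelings of (Yes).

THEOREM 4. *It is NP-hard to approximate $C^*$ within any constant factor below $\varphi$. This holds in class A even with no arcs, no frequency limits, unit demand rates and $f=0$.*

PROOF. Choose a rational $x\in(0,1)$ close to $1/\varphi$ and a small rational $\epsilon>0$. Apply Lemma 5 with $\sigma=\epsilon^7/9$.

For each $u\in U$, create a *fast product* $u$ with holding cost rate $2x^2$. Also create $P$ *fillers* $(u,a)$, $a\in\Sigma_u$, each with holding cost rate $2\epsilon/P^2$. All demand rates are one. These products share a truck, with cost

$$\Big\lceil\epsilon Q_u+\frac{1-\epsilon}{P}\sum_{a}Q_{u,a}\Big\rceil .$$

For each $v\in V$ and $b\in\Sigma_v$, the *family* $(v,b)$ consists of the fillers $(u,a)$ with $u$ adjacent to $v$ and $\pi_{uv}(a)=b$. It has the tariff

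$$\frac{\epsilon|U|}{|V|}\Big\lceil\frac{q}{PN}\Big\rceil,$$

where $q$ is the total quantity of its members ordered and $N$ is the number of products. The construction takes polynomial time.

*Case (Yes).* Number the labelings $0,\dots,P-1$. At each integer time $n$, order one unit of every fast product and $P$ units of every filler selected by labeling $n\bmod P$. At time zero, also order $j$ units of each filler selected by labeling $j$. This policy is feasible.

In every later period, each $u$ uses exactly one full truck. For each $v$, exactly one family is charged, and it uses one vehicle. The holding cost rate for each $u$ is $x^2+\epsilon$. Thus

$$C^*\le(1+x^2+2\epsilon)|U|. \tag{13}$$

*Case (No).* We claim that every feasible policy satisfies, for every $\tau>0$,

$$C(\tau)\ge(1-2\epsilon)(1+2x-2\epsilon)|U|\tau. \tag{14}$$

We may assume $C(\tau)\le3|U|\tau$, and we consider only epochs before $\tau$.

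Let $N_u$ be the set of epochs at which a filler of $u$ is ordered. For each $n\in N_u$, fix one such filler $(u,a_{un})$. Let $L_{vn}$ be the set of labels $b$ whose family $(v,b)$ is charged at epoch $n$. Put

$$N_v=\{n:L_{vn}\ne\varnothing\},\qquad m_v=\sum_n|L_{vn}|.$$

For an edge $uv$ and $n\in N_u$, we have $\pi_{uv}(a_{un})\in L_{vn}$. In particular $\varnothing\ne N_u\subseteq N_v$.

Arrange the epochs in uniformly random order. Give $u$ the label $a_{un}$, where $n$ is the first member of $N_u$. Give $v$ a uniformly random label from $L_{vn}$, where $n$ is the first member of $N_v$. If the first member of $N_v$ lies in $N_u$, it is also the first member of $N_u$. The edge $uv$ is therefore satisfied with probability at least

$$\frac1{|N_v|}\sum_{n\in N_u}\frac1{|L_{vn}|}\ \ge\ \frac{|N_u|^2}{m_v^2}, \tag{15}$$

by Cauchy–Schwarz and $|N_v|\le m_v$.

The family charges total at most $3|U|\tau$, so the average of $m_v$ is at most $3\tau/\epsilon$. At most a fraction $\epsilon$ of the vertices $v$ thus have $m_v>3\tau/\epsilon^2$.

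Suppose more than a fraction $2\epsilon$ of the vertices $u$ had $|N_u|>\epsilon\tau$. By regularity, (15) would exceed $\epsilon^6/9$ on more than a fraction $\epsilon$ of the edges. Some labeling would then satisfy more than a fraction $\sigma$, a contradiction. Hence $|N_u|\le\epsilon\tau$ for at least $(1-2\epsilon)|U|$ vertices $u$.

Fix such a $u$, and suppose its fast product is ordered $\nu$ times. It incurs three separate costs.

- At least $\tau$ units of each filler are ordered, so the trucks of $u$ at epochs in $N_u$ cost at least $(1-\epsilon)\tau$.
- At least $\nu-\epsilon\tau$ orders of the fast product occur outside $N_u$, and each needs a truck.
- By (8), the holding cost of the fast product is at least $x^2\tau^2/\nu$.

Since $\nu+x^2\tau^2/\nu\ge2x\tau$, these costs total at least $(1+2x-2\epsilon)\tau$. Summing over $u$ proves (14).

As $\epsilon\to0$, the ratio of the two bounds on $C^*$ given by (14) and (13) tends to $(1+2x)/(1+x^2)$. At $x=1/\varphi$ this equals $\varphi$. □

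## 4. Product-specific Pallets and an Example

For the palletized model of Federgruen and Zheng (1993), Step 1 can be replaced by their own relaxation, which they solve by maximum flow computations.

COROLLARY 1. *Let $K(Q)=\sum_iK_i\lceil Q_i/(b_id_i)\rceil$ with arbitrary $b_i>0$, and let all $a_i=0$. Put*

$$c^*=\inf\Big\{\sum_iK_i/T_i+\sum_rH_r\max_{i\in r}T_i:\ 0<T_i\le b_i\Big\}.$$

*Then $c^*\le C^*$. From any feasible $T$, the rounding of Theorem 2 with a variable base period yields a policy whose cost is at most $1.637$ times the objective value of $T$.*

PROOF. Over $[0,\tau)$, a feasible policy uses at least $\max\{\nu_i(\tau),\tau/b_i\}$ pallets of product $i$. Put $T_i=\min\{\tau/\nu_i(\tau),b_i\}$, so that its pallet costs are at least $\tau\sum_iK_i/T_i$. By monotonicity, the route vector of Theorem 1 is at least $\max_{i\in r}T_i$ on every route. Hence $C(\tau)\ge\tau c^*$.

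For the second assertion, apply Theorem 2 with the parameters of class A and $y_i=1/T_i$. The last term of $Z$ vanishes, and $c\cdot d=\sum_iK_i/b_i\le\sum_iK_i/T_i$. The claim follows because $\alpha=1+\beta=1.637$. □

We close with an example showing that power-of-two policies can lose a factor arbitrarily close to $\varphi$ with only three products, whatever the computing time.

Product 3 is made one-for-one from product 2. Let $d_1'=d_3'=1$ and $d_2'=0$. Let $h_1=2\varphi^{-2}$, $h_2=2\epsilon^3$ and $h_3=0$, where $P=\epsilon^{-2}$ is a large integer. Products 1 and 2 share the tariff $\lceil\epsilon Q_1+(1-\epsilon)Q_2\rceil$, and product 3 has setup cost $1/\epsilon$.

One feasible policy orders $P$ units of product 3 every $P$ periods. It orders one unit each of products 1 and 2 every period, except that its first order of product 2 is for $P$ units. Its cost is at most $1+\varphi^{-2}+3\epsilon$.

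A power-of-two policy of cost at most 3 has $1/T_3\le3\epsilon$, so it orders product 2 at frequency at most $3\epsilon$. Its cost is therefore at least

$$(1-\epsilon)+(1/T_1-3\epsilon)+\varphi^{-2}T_1\ \ge\ 1+2/\varphi-4\epsilon.$$

The ratio of these two bounds tends to $\varphi$.

## Appendix. Proofs of Lemmas 3 and 4

PROOF OF LEMMA 3. Let $I=[\min_rT_r,\max_rT_r]$. For $x\in I$, define

$$\psi_i(x)=\tfrac12\alpha h_ix+\gamma\sum_e\delta_{ei}(1-\sqrt{y_ex})^+$$

if $x\ge a_i$, and $\psi_i(x)=\infty$ otherwise. Each $\psi_i$ is convex, lower semicontinuous and finite at the right endpoint of $I$. For fixed $y$, we must minimize $\sum_rd_r\psi_{i(r)}(T_r)$ over monotone vectors with entries in $I$.

Process the products from upstream to downstream. Define

$$W_i(x)=\psi_i(x)+\sum_{j:\,(j,i)\text{ an arc}}\lambda_{ji}W_j(\max\{x,\bar T_j\}), \tag{16}$$

and let $\bar T_i$ minimize $W_i$ on $I$. By induction, each $W_i$ has the three properties just listed. In particular $\bar T_i$ exists and $\bar T_i\ge a_i$. By convexity, the minimum of $W_j$ over $I\cap[x,\infty)$ is attained at $\max\{x,\bar T_j\}$.

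The routes form a forest in which $r^-$ is the parent of $r$, and monotonicity constrains only parent–child pairs. By induction from the leaves, the least cost of the subtree of $r$, given $T_r=x$, is $d_rW_{i(r)}(x)$. It is attained by giving each child $(j,r)$ the value $\max\{x,\bar T_j\}$. At a root $(i)$ the best value is $\bar T_i$. Thus $\bar T_r=\max_{i\in r}\bar T_i$ is optimal, with value $\sum_id_i'W_i(\bar T_i)$. □

PROOF OF LEMMA 4. *A positive lower bound.* We first find a positive lower bound on $c\cdot d+Z^*$ of polynomial encoding length. If $c\ne0$, use $c\cdot d$.

Otherwise $M$ is not identically zero, so some $e$ and $i$ have $F(\{e\})>0$ and $\delta_{ei}>0$. Take $r\in R_i$ and extend it upstream to a route $r'$ that starts at a product without predecessors. Then $H_{r'}>0$, and

$$Z(y,T)\ge\alpha H_{r'}T_r+\beta F(\{e\})y_e+\gamma d_r\delta_{ei}(1-\sqrt{y_eT_r})^+.$$

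According as $y_eT_r\ge1/4$ or not, this is at least $\sqrt{\alpha\beta H_{r'}F(\{e\})}$ or $\gamma d_r\delta_{ei}/2$. We can therefore choose a rational $\eta>0$ of polynomial length with $2\eta\le\epsilon(c\cdot d+Z^*)$.

*Restriction to a box.* Choose a rational $t\in(0,1)$ of polynomial length with $ta_i\le1$ for all $i$ and

$$t\Big(\beta F(E)+\tfrac12\alpha\sum_ih_id_i\Big)\le\eta.$$

Raising all variables to at least $t$ adds at most $\eta$ to $Z$. Then lowering them to at most $1/t$ adds nothing, because every affected product $y_eT_r$ remains at least one. Both operations preserve feasibility. So we may restrict all variables to $[t,1/t]$ at a loss of $\eta$.

*Linearization.* Let $\Gamma$ consist of $t,\,t(1+\epsilon),\,t(1+\epsilon)^2,\dots$, up to the first term that is at least $1/t$. This set has polynomial size. For $y,x\in[t,1/t]$,

$$\sqrt{yx}\ \le\ \min_{g\in\Gamma}\tfrac12(gy+x/g)\ \le\ (1+\epsilon)\sqrt{yx}.$$

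Let $\tilde Z$ be obtained from $Z$ by replacing each square root with the middle expression. Then $\tilde Z$ is convex, and on the box

$$\tilde Z(y,T)\le Z(y,T),\qquad Z\big((1+\epsilon)y,(1+\epsilon)T\big)\le(1+\epsilon)\tilde Z(y,T). \tag{17}$$

*Evaluation.* Let $\Phi(y)$ be the minimum of $\tilde Z(y,T)$ over feasible $T$ in the box. This function is convex on $[t,1/t]^E$. Taking all $T_r=1/t$ gives an upper bound $\bar\Phi$ of polynomial length.

The recursion (16) applies to $\tilde Z$ with $I=[t,1/t]$. For rational $y$, each $\psi_i$ is now piecewise linear on its domain. Collect the breakpoints and domain endpoints of all the $\psi_i$ in one rational set of polynomial size. By induction, each $W_i$ has all its breakpoints and a minimizer in this set. Tabulating (16) on it computes $\Phi(y)$ exactly, together with a product-form minimizer, in polynomial time.

*Optimization.* We use the following result (Grötschel et al. 1988, §4.3). Given a membership oracle for a convex body, a ball inside it and a ball containing it, a linear function can be minimized over the body to additive accuracy $\eta$ in time polynomial in the encoding lengths and $\log(1/\eta)$.

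Apply this to minimize $z$ over

$$\{(y,z):y\in[t,1/t]^E,\ \Phi(y)\le z\le\bar\Phi+2\}.$$

We obtain $y$ and a product-form $T$ with $\tilde Z(y,T)\le Z^*+2\eta$. Multiply both vectors by $1+\epsilon$. By (17) and the choice of $\eta$, they satisfy the lemma. □
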